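\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}

\title{Minimax estimation of the trace of the active subspace matrix\\
with constants free of the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
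The active subspaces of a function $f$ of $d$ non-independent variables are spanned by eigenvectors of $C'=\E[G^{-1}\nabla f\,\nabla f^TG^{-1}]$, where $G$ is a tensor metric. Lamboni and Kucherenko estimate $C'$ from $N$ model runs. For functions with a bounded Lipschitz gradient and $G=I$, they bound the mean squared error of the trace by $O(d^2N^{-1})$. We prove that the minimax mean squared error over this class is of order $N^{-1-4/d}$, with constants independent of both $d$ and $N$. The result holds for every input law that has a semiconvex $C^2$ log-density and satisfies a fifth-moment bound, and for every Lipschitz, uniformly elliptic metric. The lower bound covers all adaptive randomized algorithms. For H\"older smoothness $\alpha>1$ the optimal rate is $N^{-1-2\min(2\alpha-2,\alpha)/d}$. The upper constant is free of $d$ for every $\alpha$, and so is the lower constant for $\alpha\le2$. We also bound the error for the whole matrix, and we find the worst-case rate over laws without a regular density.

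\medskip\noindent
\textbf{Keywords:} Active subspaces; Dependent variables; Derivative-free methods; Minimax rates.\\
\textbf{MSC:} 65C05, 65D25, 65Y20, 62C20.
\end{abstract}

\section{Introduction}

Active subspace methods \cite{CDW} reduce the dimension of a model $f:\R^d\to\R$ by diagonalizing the second-moment matrix of its gradient. When the components of the input $X$ are dependent, the gradient is taken with respect to a tensor metric $G$ \cite{Lam23}. Lamboni and Kucherenko \cite{LK} introduced the resulting matrix
\[
C':=\E\big[G^{-1}(X)\nabla f(X)\nabla f(X)^TG^{-1}(X)\big]
\]
and an estimator of it that uses only values of $f$. Their main statistical result \cite[Theorem 2 and Corollaries 1--2]{LK} concerns functions with a bounded Lipschitz gradient. It bounds the bias of the estimator and the mean squared error (MSE) of its trace, which is the sum of the eigenvalues and also the sum of the $L_2$ derivative-based sensitivity measures. For $G=I$ and sample size $N$, the bound on the MSE is $O(d^2N^{-1})$.

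Other derivative-free estimators for $G=I$ can be found in \cite{CEW,EWLC,Breaz}. In \cite{EWLC} the stochastic error in the Frobenius norm is of order $d/\sqrt N$, up to logarithms. For simpler functionals in a fixed dimension, it is known that exact function values allow one to beat the parametric rate by using a surrogate as a control variate. This goes back to Bakhvalov \cite{Bak} for integrals; see \cite{Hei18,BCLY} for norms and moments of Sobolev functions. Those results give the order in $N$, with constants that may depend on $d$.

A linear model shows that the dependence on $d$ can be improved. Let $f(x)=x_1$ and $G=I$, and let $\xi,\xi'$ be independent standard Gaussian vectors. Multiplying two independent gradient estimates, as in \cite{LK}, gives the trace estimate $\xi_1\xi_1'\ip{\xi}{\xi'}$, whose variance is $d+7$. The squared directional derivative $\xi_1^2$ is also unbiased, and its variance is $2$. The real question is therefore how far below $N^{-1}$ one can go, jointly in $d$ and $N$.

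We answer this question for the class considered in \cite{LK}. Under regularity conditions on the law and the metric, the minimax MSE $\Risk_N$ of the trace satisfies
\begin{equation}\label{eq:main}
c\,N^{-1-4/d}\ \le\ \Risk_N\ \le\ K\,N^{-1-4/d}\qquad\text{for all }d\ge1,\ N\ge1,
\end{equation}
with $c$ and $K$ independent of $d$ and $N$. The upper bound rests on a surrogate of $f$ whose $L_4$ error carries a factor $d^{-1/2}$. This factor cancels the factor $d^{1/2}$ produced by an integration by parts. The lower bound rests on a family of bumps that overlap about $d$ times at a typical point, but all of whose signed sums have a bounded Hessian. We also treat every H\"older exponent $\alpha>1$, and laws with no regularity.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:up} gives the estimators and Section \ref{sec:low} the lower bounds. Examples are in Section \ref{sec:ill}, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

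\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the associated operator norm of a matrix or a multilinear form, and $\|\cdot\|_F$ for the Frobenius norm. The closed ball $\Ball(x,R)$ has volume at most $(\sqrt{2\pi e}\,R/\sqrt d)^d$. The law of $X$ is $\mu$. The norm of $L_4(\mu)$ is $\|\cdot\|_4$; for a vector or matrix field it is applied to the Euclidean or Frobenius norm. The norm $\|\cdot\|_{L_2}$ refers to Lebesgue measure. We put $B(x):=G^{-1}(x)$, a measurable field of symmetric positive semidefinite matrices, and
\[
\tau(f):=\Tr C'=\int|B\nabla f|^2\,d\mu .
\]
As in the estimation results of \cite{LK}, the metric may be any given metric.

\subsection{Smoothness classes and the minimax error}

\begin{defi}
Let $\alpha>1$, $k:=\lceil\alpha\rceil-1$ and $0<M_1\le M$. The class $\HH_\alpha(M)$ consists of the functions $f\in C^k(\R^d)$ such that, for all $x,y$,
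\[
\|D^jf(x)\|\le M\quad(1\le j\le k),\qquad \|D^kf(x)-D^kf(y)\|\le M|x-y|^{\alpha-k}.
\]
The class $\HH_\alpha(M_1,M)$ consists of those that also satisfy $|\nabla f|\le M_1$.
\end{defi}

The case $\alpha=2$ is that of \cite[Theorem 2]{LK}. An algorithm with $N$ runs knows $\mu$, $G$ and the class. It evaluates $f$ exactly at no more than $N$ points, which it may choose randomly and adaptively. The minimax MSE is
\[
\Risk_N:=\inf_{\widehat\tau}\ \sup_{f\in\HH_\alpha(M_1,M)}\E\big[(\widehat\tau-\tau(f))^2\big],
\]
where the infimum runs over all such measurable algorithms. We set
\[
\bar\alpha:=\min(\alpha,2),\qquad \gamma:=\alpha+\bar\alpha-2=\min(2\alpha-2,\alpha).
\]
Unless stated otherwise, $K$ and $c$ denote positive constants that depend \emph{only on $\alpha$} and may change from line to line. We fix a smooth function $\zeta:\R\to[0,1]$ equal to $1$ on $(-\infty,5]$ and to $0$ on $[9,\infty)$.

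For $h>0$ let $\Delta_hf(x;w):=(f(x+hw)-f(x))/h$. If $f\in\HH_\alpha(M_1,M)$, then
\begin{equation}\label{eq:fd}
|\Delta_hf(x;w)|\le M_1|w|,\qquad |\Delta_hf(x;w)-\ip{w}{\nabla f(x)}|\le Mh^{\bar\alpha-1}|w|^{\bar\alpha}.
\end{equation}

\subsection{Assumptions on the inputs and the metric}

\begin{assump}[A1]
$\|B(x)\|\le1$ for all $x$, and $\E|X|^{2\alpha+1}\le(\rho\sqrt d)^{2\alpha+1}$ for some $\rho\ge1$.
\end{assump}

\begin{assump}[A2]
$X$ has a density $p=e^{-U}$ with $U\in C^2(\R^d)$ and $\nabla^2U\preceq I$. Moreover, $\|B(x)-B(y)\|\le|x-y|$ for all $x,y$.
\end{assump}

\begin{assump}[A3]
There is $\kappa>0$ such that $\kappa I\preceq B(x)\preceq I$ for all $x$.
\end{assump}

Neither independence nor log-concavity is required. Assumption (A2) gives
\begin{equation}\label{eq:semi}
p(x+y)\ge p(x)\exp\big(-\ip{y}{\nabla U(x)}-|y|^2/2\big).
\end{equation}
Integrating in $y$ shows that $p\le(2\pi)^{-d/2}\le1$.

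\begin{rem}\label{rem:scale}
The constants equal to one are a choice of units. Multiplying $B$ by $b$ multiplies $\Risk_N$ by $b^4$. If $\nabla^2U\preceq\sigma^{-2}I$ and $B$ is $\sigma^{-1}$-Lipschitz, then (A2) holds for $X/\sigma$ and $B(\sigma\,\cdot)$, and the model $f(\sigma\,\cdot)/\sigma$ has the same matrix $C'$.
\end{rem}

\section{Derivative-free computations of $C'$ and its trace}\label{sec:up}

\subsection{One direction per sample}

We begin with an elementary bound that needs none of (A1)--(A3). The estimator is the randomized trace estimator of Girard and Hutchinson \cite{Gir,Hut}, combined with finite differences.

\begin{prop}\label{prop:plain}
Assume that $\E\|B(X)\|^4<\infty$, and let $N\ge2$ and $n=\lfloor N/2\rfloor$. For independent $X_i\sim\mu$ and $\xi_i\sim\mathcal N(0,I)$, put
\[
\widehat\tau_h:=\frac1n\sum_{i=1}^n\big[\Delta_hf(X_i;B(X_i)\xi_i)\big]^2 .
\]
For all small enough $h$,
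\[
\sup_{f\in\HH_\alpha(M_1,M)}\E\big[(\widehat\tau_h-\tau(f))^2\big]\le\frac{10\,M_1^4\,\E\|B(X)\|^4}{N}.
\]
\end{prop}

\begin{proof}
The variable $\ip{\xi}{B(X)\nabla f(X)}^2$ has mean $\tau(f)$ and second moment $3\E|B\nabla f|^4$. Since $n\ge N/3$, exact directional derivatives give the bound with $9$ in place of $10$. By \eqref{eq:fd}, finite differences change each term by at most $2M_1|w|\min\{2M_1|w|,Mh^{\bar\alpha-1}|w|^{\bar\alpha}\}$, where $w=B(X)\xi$. This quantity does not depend on $f$, and it tends to zero in mean square by dominated convergence.
\end{proof}

\begin{rem}
The variance term in \cite[Theorem 2]{LK} is proportional to $M_1^4N^{-1}\{\E\Tr^4(BZZ'^TB)\}^{1/2}$, where $Z,Z'$ are independent isotropic vectors. By Jensen's inequality this is at least $M_1^4N^{-1}\E\Tr B^4$. Proposition \ref{prop:plain} replaces the trace of $B^4$ by its largest eigenvalue.
\end{rem}

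\subsection{Surrogates with dimension-free errors}

Under (A2), define $\delta V:=\ip{V}{\nabla U}-\dv V$ almost everywhere, for a Lipschitz vector field $V$. Then
\begin{equation}\label{eq:ibp}
\int\ip{V}{\nabla r}\,d\mu=\int r\,\delta V\,d\mu\qquad\text{for all } r\in C^1_c(\R^d).
\end{equation}
The term $\dv V$ can be of order $d$ for a $1$-Lipschitz field. The next lemma shows that $\delta V$ is only of order $\sqrt d$. Its proof uses a change of variables familiar from Gaussian analysis \cite{UZ}.

\begin{lemma}\label{lem:div}
Assume (A2). If $|V|\le L$ and $V$ is $L$-Lipschitz, then $\|\delta V\|_4\le6L\sqrt d$.
\end{lemma}

\begin{proof}
Let $L=1$ and $|t|\le1/2$. The map $x\mapsto x+tV(x)$ is a bi-Lipschitz bijection of $\R^d$. The power series of the logarithm gives $\det(I+tDV)\ge\exp(t\dv V-dt^2)$. Hence, by \eqref{eq:semi},
\[
1=\int p(x+tV(x))\det(I+tDV(x))\,dx\ge e^{-(d+1/2)t^2}\int e^{-t\,\delta V}d\mu .
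\]
Taking $t=\pm1/(2\sqrt d)$ yields $\int\exp(|\delta V|/(2\sqrt d))\,d\mu\le2e^{3/8}<3$. Since $y^4\le24e^y$ for $y\ge0$, we obtain $\|\delta V\|_4^4\le1152\,d^2\le6^4d^2$.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $r\in\HH_\alpha(2)$ have compact support.

(i) For all $t>0$, $\|\nabla r\|_\infty\le K\,(t^{-1}\|r\|_\infty+t^{\alpha-1})$.

(ii) Under (A2), for all $0<t\le1$, $\|\nabla r\|_4\le K\,(\sqrt d\,t^{-1}\|r\|_4+t^{\alpha-1})$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:interp}.
\end{proof}

Let $\KK_R$ be the set of functions in $\HH_\alpha(1)$ that are supported in $\Ball(0,R)$.

\begin{prop}\label{prop:sur}
There are $K_1\ge1$ and $s_0\in(0,1]$, depending only on $\alpha$, with the following property. Let $R\ge\sqrt d$, $0<s\le s_0$ and $f\in\KK_R$. Each of the following can be computed from at most $(K_1R/(s\sqrt d))^d$ runs:

(i) a function $g\in\KK_R$ with $\|f-g\|_\infty\le K(s\sqrt d)^\alpha$ and $\|\nabla(f-g)\|_\infty\le K(s\sqrt d)^{\alpha-1}$;

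(ii) under (A2), a random element $g$ of a fixed finite subset of $\KK_R$ with
\[
\E\|f-g\|_4^4\le K\Big(\frac{s^{\alpha}}{\sqrt d}\Big)^4,\qquad \E\|\nabla(f-g)\|_4^4\le Ks^{4\alpha-4}.
\]
\end{prop}

\begin{proof}
See Appendix \ref{app:sur}.
\end{proof}

Part (i) is interpolation on a grid. Part (ii) uses the iterated Monte Carlo projections developed for $L_2$ approximation in \cite{WW,Kri}. We apply them to the image $r|r|$ of the residual $r$ under the Mazur map \cite{Maz}. This turns an $L_2$ estimate into an $L_4$ estimate without any loss in $d$.

\subsection{Rates faster than the parametric rate}

Given a surrogate $g$, write $r=f-g$. If $\nabla g$ is Lipschitz and $r$ has compact support, then \eqref{eq:ibp} gives
\[
\tau(f)=\tau(g)+2\int r\,\delta(B^2\nabla g)\,d\mu+\tau(r).
\]
The first term needs no further runs, and the other two can be estimated by Monte Carlo. Expansions of this type are classical for integrated squared derivatives \cite{BR}. Localizing this identity leads to our first main result.

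\begin{theorem}\label{thm:up}
Let $\alpha>1$, and assume (A1)--(A2).

(i) For all $d\ge1$ and $N\ge1$,
\[
\Risk_N\le\frac KN\min\big\{M_1^4,\ M^4\rho^{2\gamma}N^{-2\gamma/d}\big\}.
\]

(ii) For $N\ge Kd$ and any $\varepsilon>0$, there is a symmetric estimator $\widehat{C'}$ using $N$ runs such that, for all $f\in\HH_\alpha(M)$, we have $\|\E\widehat{C'}-C'\|_F\le\varepsilon$ and
\[
\E\big[\Tr^2(\widehat{C'}-C')\big]+\frac1d\,\E\|\widehat{C'}-C'\|_F^2\le KM^4\rho^{2\gamma}N^{-1-2\gamma/d}.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:up}.
\end{proof}

By the Hoffman--Wielandt inequality, the Frobenius bound also controls the sum of the squared errors of the eigenvalues.

\section{Lower bounds and optimal rates}\label{sec:low}

\subsection{Inputs with a regular density}

The classical lower bounds \cite{Bak} use bumps with disjoint supports, and their constants deteriorate as $d$ grows. We use overlapping bumps instead.

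\begin{lemma}\label{lem:bumps}
There is an absolute constant $c_*\in(0,1]$ with the following property. For every $d$ and every Borel probability measure $\nu$ on $\R^d$, there is a finite family of functions $(\phi_a)$ such that

(i) each $\phi_a$ is supported in a ball of radius $\sqrt d$;

(ii) $\sum_a\theta_a\phi_a\in\HH_2(1)$ whenever all $|\theta_a|\le1$;

(iii) $\sum_a\int|\nabla\phi_a|^2d\nu\ge c_*$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:bumps}.
\end{proof}

Because the bumps overlap, one run reveals a linear combination of many coefficients. The next lemma deals with such measurements. Priors on finite-dimensional subspaces are a standard tool against linear information \cite{Hei92}, and our argument is a variant of the van Trees inequality \cite{GL}.

\begin{lemma}\label{lem:quad}
Let $H$ be a positive semidefinite matrix of size $3N$ with at least $2N$ eigenvalues not smaller than $\lambda\ge0$. Every randomized estimator of $\theta^TH\theta$ based on $N$ adaptive linear measurements of $\theta$ has worst-case MSE at least $N\lambda^2/50000$ over $\theta\in[-1,1]^{3N}$.
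\end{lemma}

\begin{proof}
See Appendix \ref{app:quad}.
\end{proof}

\begin{theorem}\label{thm:low}
Assume (A3).

(i) Let $1<\alpha\le2$, and let $X$ have a density bounded by $1$. There is an absolute constant $c>0$ such that, for all $d\ge1$ and $N\ge1$,
\[
\Risk_N\ge\frac{c\,\kappa^4}{N}\min\big\{M_1^4,\ M^4N^{-2\gamma/d}\big\}.
\]
This remains true if each run may return an arbitrary linear functional of $f$.

(ii) Let $\alpha>2$, and assume (A2). Then $\Risk_N\ge c'M_1^4N^{-1-2\gamma/d}$ for all $N\ge1$, where $c'>0$ depends on $\alpha$, $d$, $\mu$ and $G$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:low}.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\alpha=2$, and assume (A1)--(A3). There are absolute constants $c,K>0$ such that, for all $d\ge1$ and $N\ge1$,
\[
c\,\kappa^4\ \le\ \frac{N\,\Risk_N}{\min\{M_1^4,\ M^4N^{-4/d}\}}\ \le\ K\rho^4 .
\]
\end{corollary}

\begin{proof}
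Here $\gamma=2$, and (A2) implies $p\le1$. Apply Theorems \ref{thm:up}(i) and \ref{thm:low}(i).
\end{proof}

For $M_1=M=1$ this is \eqref{eq:main}. The number of runs needed for a small root mean squared error $\varepsilon$ is then of order $\varepsilon^{-2d/(d+4)}$, uniformly in $d$. The bound of \cite{LK} gives $d^2\varepsilon^{-2}$. The corollary also shows that the simple estimator of Proposition \ref{prop:plain} is optimal up to a constant as long as $\log N=O(d)$.

\subsection{Inputs without a regular density}

Assumption (A2) cannot be dropped from Theorem \ref{thm:up}. Without it, the best exponent that holds uniformly over laws has $\alpha-1$ in place of $\gamma$.

\begin{theorem}\label{thm:rough}
Let $\alpha>1$ and $M_1=M$. Under (A1) alone,
\[
\Risk_N\le\frac{KM^4}{N}\min\big\{1,\ \rho\sqrt d\,N^{-1/d}\big\}^{2\alpha-2}.
\]
Conversely, for every $d$, $N$ and $\rho\ge1$, there is a law satisfying (A1) with $G=I$ for which the reverse inequality holds with $c$ in place of $K$.
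\end{theorem}

\begin{proof}
See Appendix \ref{app:rough}.
\end{proof}

\section{Illustrations}\label{sec:ill}

In this section $\alpha=2$ and $M_1=M=1$.

\subsection{Correlated Gaussian inputs}

Let $X\sim\mathcal N(0,\Sigma)$, and let $\Lambda$ be the diagonal part of $\Sigma$. The metric of \cite[Proposition 1]{LK} is constant, with $G^{-1}=\Lambda\Sigma^{-2}\Lambda$. Suppose that $b^{-1}I\preceq\Sigma\preceq bI$. Then $\nabla^2U\preceq bI$, $b^{-4}I\preceq G^{-1}\preceq b^4I$ and $\E|X|^5\le K(bd)^{5/2}$. By Remark \ref{rem:scale} and Corollary \ref{cor:main}, \eqref{eq:main} holds with constants that depend only on $b$. For the autoregressive covariance $\Sigma_{ij}=q^{|i-j|}$ with $|q|<1$, one may take $b=(1+|q|)/(1-|q|)$ in every dimension.

\subsection{Gaussian mixtures}

Let $X=Y+\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of $Y$ and $\E|Y|^5\le(b\sqrt d)^5$. The components of $Y$ may depend on each other in any way. We have $\nabla^2U(x)=I-\operatorname{Cov}(Y\mid X=x)\preceq I$. Thus \eqref{eq:main} holds for every metric such that $G^{-1}$ is $1$-Lipschitz and satisfies (A3), with constants that depend only on $b$ and $\kappa$.

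\section{Conclusion}\label{sec:con}

For models with a bounded Lipschitz gradient and for regular inputs, the minimax MSE of $\Tr C'$ is of order $N^{-1-4/d}$, uniformly in the dimension. The exponent of $N$ is determined for every $\alpha>1$, and it changes form at $\alpha=2$.

These results count exact model runs only. The surrogate of Proposition \ref{prop:sur} involves a minimization over a class of functions, and we do not claim that it is cheap to compute. For $\alpha>2$ we have not proved a lower bound with a constant free of $d$. We also leave open whether the factor $d$ in the Frobenius bound of Theorem \ref{thm:up}(ii) is necessary for all $N$.

\appendix

\section{Proof of Lemma \ref{lem:interp}}\label{app:interp}

(i) Fix $x$ and a unit vector $u$. The Taylor polynomial of degree $k$ of $\lambda\mapsto r(x+\lambda u)$ at $0$ is bounded on $[0,t]$ by $\|r\|_\infty+2t^\alpha$. By Markov's inequality for polynomials, its derivative at $0$ is at most $2k^2t^{-1}(\|r\|_\infty+2t^\alpha)$ in absolute value.

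(ii) A difference of order $k$ annihilates the Taylor polynomial of degree $k-1$ of $\nabla r$. Therefore
\begin{equation}\label{eq:diff}
\Big|\sum_{l=0}^k(-1)^l\binom kl\nabla r(x+ly)\Big|\le K|y|^{\alpha-1}.
\end{equation}
Let $\varphi$ be the standard Gaussian density on $\R^d$. Fix a smooth function $\omega\ge0$ on $\R$, supported in $[-1,0]$, whose integral against the standard Gaussian law is $1$. Given $x$, choose a unit vector $u_0$ with $\nabla U(x)=|\nabla U(x)|u_0$. Consider the probability density $q(\xi)=\omega(\ip{\xi}{u_0})\varphi(\xi)$. It is supported in $A_x:=\{\xi:\ip{\xi}{\nabla U(x)}\le0\}$, and for every unit vector $u$,
\[
q\le K\varphi,\qquad |\partial_uq(\xi)|\le K(1+|\ip{u}{\xi}|)\varphi(\xi).
\]
Put $h=t/(2k\sqrt d)$. For $1\le l\le k$, integration by parts and H\"older's inequality give
\[
\Big|\int\partial_ur(x+lh\xi)\,q(\xi)\,d\xi\Big|=\frac1{lh}\Big|\int r(x+lh\xi)\,\partial_uq(\xi)\,d\xi\Big|\le\frac Kh\Big(\int_{A_x}r(x+lh\xi)^4\varphi(\xi)\,d\xi\Big)^{1/4}.
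\]
The right-hand side does not depend on $u$. Now integrate \eqref{eq:diff}, with $y=h\xi$, against $q$. Since $\int|h\xi|^{\alpha-1}q\,d\xi\le Kt^{\alpha-1}$, we get
\[
|\nabla r(x)|^4\le\frac K{h^4}\sum_{l=1}^k\int_{A_x}r(x+lh\xi)^4\varphi(\xi)\,d\xi+Kt^{4\alpha-4}.
\]
For $\xi\in A_x$, inequality \eqref{eq:semi} gives $p(x)\le p(x+lh\xi)\,e^{|\xi|^2/(8d)}$. Multiply the last display by $p(x)$, use this bound, enlarge $A_x$ to $\R^d$, and integrate in $x$. Since $\int e^{|\xi|^2/(8d)}\varphi\,d\xi=(1-1/(4d))^{-d/2}\le2$, we obtain $\|\nabla r\|_4^4\le Kh^{-4}\|r\|_4^4+Kt^{4\alpha-4}$. \qed

\section{Proof of Proposition \ref{prop:sur}}\label{app:sur}

By the Arzel\`a--Ascoli theorem, $\KK_R$ is compact in $C^1$. The selections below therefore exist and can be made measurably. Tile $\R^d$ by cubes of side $s$, and call a cube active if it meets $\Ball(0,R)$. Since $s\sqrt d\le R$, the active cubes lie in $\Ball(0,2R)$. Their number is at most $(9R/(s\sqrt d))^d$.

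\medskip
(i) Evaluate $f$ at the centres of the active cubes, and choose $g\in\KK_R$ with the same values there. Then $r=f-g$ vanishes at the centre of every cube, so $\|r\|_\infty\le s\sqrt d\,\|\nabla r\|_\infty$. Apply Lemma \ref{lem:interp}(i) with $t=2Ks\sqrt d$, where $K$ is the constant of that lemma. This gives the bound on $\|\nabla r\|_\infty$, and hence the bound on $\|r\|_\infty$.

\medskip
(ii) \emph{A projection.} On each active cube, take the normalized Neumann eigenfunctions, proportional to $\prod_i\cos(\pi m_iy_i/s)$ in local coordinates $y\in[0,s]^d$, with $m\in\mathbb N_0^d$ and $|m|^2\le d$. There are at most $\binom{2d}d\le4^d$ of them per cube. Extended by zero, they form an orthonormal system $b_1,\dots,b_D$ in $L_2$ with $D\le(36R/(s\sqrt d))^d$. Let $\Pi$ be the orthogonal projection onto their span. The omitted eigenvalues $\pi^2|m|^2/s^2$ exceed $d/s^2$. Hence, for $v\in C^1$ supported in $\Ball(0,R)$,
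\begin{equation}\label{eq:poinc}
\|v-\Pi v\|_{L_2}^2\le\frac{s^2}{d}\|\nabla v\|_{L_2}^2 .
\end{equation}
Draw $64D$ independent points $Y_l$ from the density $q=D^{-1}\sum_ib_i^2$, which is positive on the active cubes, and put
\[
\widehat v:=\sum_{i=1}^D\Big(\frac1{64D}\sum_l\frac{v(Y_l)\,b_i(Y_l)}{q(Y_l)}\Big)b_i .
\]
The coefficients are unbiased for those of $\Pi v$. Their variances sum to at most $(64D)^{-1}\sum_i\int v^2b_i^2/q=\|v\|_{L_2}^2/64$. Thus
\begin{equation}\label{eq:mc}
\E\|\widehat v-v\|_{L_2}^2\le\frac1{64}\|v\|_{L_2}^2+\|v-\Pi v\|_{L_2}^2 .
\end{equation}

\emph{One round.} Let $\psi(y)=y|y|$. Checking the cases of equal and opposite signs shows that $|y-y'|^2\le2|\psi(y)-\psi(y')|$. Given the current surrogate $g\in\KK_R$, put
\[
r=f-g,\qquad a=\|r\|_4,\qquad v=\sqrt p\,\psi(r).
\]
Then $v\in C^1$, $\|v\|_{L_2}^2=a^4$, and one value of $v$ costs one run. Compute $\widehat v$, and let $g'$ minimize $\|\sqrt p\,\psi(g'-g)-\widehat v\|_{L_2}$ over $\KK_R$. Since $f$ is a competitor,
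\begin{equation}\label{eq:mazur}
\|f-g'\|_4^4\le4\,\|v-\sqrt p\,\psi(g'-g)\|_{L_2}^2\le16\,\|\widehat v-v\|_{L_2}^2 .
\end{equation}
We have $\nabla v=\sqrt p\,(\nabla[\psi(r)]-\frac12\psi(r)\nabla U)$. Expand the square, integrate the cross term by parts, and use $\Delta U\le d$:
\[
\|\nabla v\|_{L_2}^2=\int\Big[4r^2|\nabla r|^2+r^4\big(\tfrac12\Delta U-\tfrac14|\nabla U|^2\big)\Big]d\mu\le4a^2\|\nabla r\|_4^2+\frac d2\,a^4 .
\]
By \eqref{eq:poinc} and Lemma \ref{lem:interp}(ii), for all $0<t\le1$,
\[
16\,\|v-\Pi v\|_{L_2}^2\le K_2\Big(\frac{s^2}{t^2}\,a^4+\frac{s^2t^{2\alpha-2}}d\,a^2\Big),
\]
where $K_2\ge1$ depends only on $\alpha$. Set $s_0=(8K_2)^{-1/2}$ and $t=s/s_0$. The right-hand side is then at most $a^4/8+Ks^{2\alpha}a^2/d\le a^4/4+Ks^{4\alpha}/d^2$. Together with \eqref{eq:mc} and \eqref{eq:mazur}, this gives the contraction
\[
\E\big[\|f-g'\|_4^4\mid g\big]\le\tfrac12\|f-g\|_4^4+Ks^{4\alpha}/d^2 .
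\]

\emph{Iteration.} Start from the function of part (i), for which $\|f-g\|_4^4\le Kd^{2\alpha}s^{4\alpha}$. Perform $T=\lceil(2\alpha+2)\log_2d\rceil$ rounds with fresh points. The result satisfies $\E\|f-g\|_4^4\le Ks^{4\alpha}/d^2$. This bound persists if $g$ is replaced by a nearest element of a finite $(s^\alpha/\sqrt d)$-net of $\KK_R$ in the uniform norm. Lemma \ref{lem:interp}(ii) with $t=s$ then gives the bound on the gradient. The number of runs is at most $(1+64T)D$, and $1+64T\le K^d$. \qed

\section{Proof of Theorem \ref{thm:up}}\label{app:up}

By homogeneity we take $M=1$. We first allow exact derivatives, and charge two runs for a value together with one directional derivative at the same point. Finite differences are restored in Step 4.

\medskip
\emph{Step 1: splitting the integral.} Let $n\ge1$ be an integer. Put $J=\lceil\log_2n\rceil+1$, $R_j=2^j\rho\sqrt d$ and $\eta_j(x)=\min\{1,(2-|x|/R_j)_+\}$. Define
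\[
\chi_0=\eta_0,\qquad\chi_j=\eta_j-\eta_{j-1}\quad(0<j<J),\qquad\chi_J=1-\eta_{J-1}.
\]
These functions are $2$-Lipschitz, take values in $[0,1]$ and sum to $1$. Thus $\tau(f)=\sum_{j=0}^J\tau_j$ with $\tau_j=\int\chi_j|B\nabla f|^2d\mu$. For $j<J$, $\chi_j$ vanishes outside $\Ball(0,2R_j)$.

Let $\Omega_0=\R^d$, and let $\Omega_j=\{|x|\ge R_{j-1}\}$ for $j\ge1$. Then $\chi_j$ vanishes outside $\Omega_j$, and (A1) gives
\[
m_j:=\mu(\Omega_j)\le2^{-(j-1)(2\alpha+1)}.
\]
We discard the indices with $m_j=0$. Set $n_j=\lceil n/(j+1)^2\rceil$ and $s_j=3K_1\rho\,2^jn_j^{-1/d}$. Note that $s_J>1\ge s_0$. We construct independent unbiased estimators $\widehat\tau_j$ of $\tau_j$ such that
\begin{equation}\label{eq:piece}
\Var\widehat\tau_j\le K\,\frac{m_j}{n_j}\,s_j^{2\gamma}.
\end{equation}
Each uses at most $3n_j$ runs besides the value $f(0)$. Below, $Y\sim\mu(\cdot\mid\Omega_j)$ and $\xi\sim\mathcal N(0,I)$ are independent.

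\medskip
\emph{Step 2: the case $s_j>s_0$.} Let $\widehat\tau_j$ be the mean of $n_j$ independent copies of $m_j\chi_j(Y)\ip{B(Y)\xi}{\nabla f(Y)}^2$. It is unbiased, and its variance is at most $3m_j^2/n_j$. This implies \eqref{eq:piece}.

\medskip
\emph{Step 3: the case $s:=s_j\le s_0$.} Here $j<J$. Put
\[
f_j(x)=(f(x)-f(0))\,\zeta(|x|^2/R_j^2).
\]
The derivative of order $i$ of the cutoff has operator norm at most $KR_j^{-i}$ for $i\le k+1$, and $|f-f(0)|\le3R_j$ on its support. Since $R_j\ge1$, Leibniz's rule shows that $f_j/K\in\KK_{3R_j}$. Moreover, $\nabla f_j=\nabla f$ on the support of $\chi_j$. By the definition of $s_j$, Proposition \ref{prop:sur}(ii) needs at most $n_j$ runs. It provides $g\in K\KK_{3R_j}$ such that $r=f_j-g$ satisfies
\begin{equation}\label{eq:res}
\E\|r\|_4^4\le Ks^{4\alpha}/d^2,\qquad\E\|\nabla r\|_4^4\le Ks^{4\alpha-4}.
\end{equation}

Let $L=s^{\bar\alpha-2}\ge1$. We split $\nabla g=W+W'$ so that $|W|\le K$, $W$ is $KL$-Lipschitz, and $|W'|\le Ks^{\alpha-1}$. For $\alpha\ge2$, take $W=\nabla g$. For $\alpha<2$, the restriction of $\nabla g$ to a maximal $s$-separated subset of $\R^d$ is $KL$-Lipschitz. By Kirszbraun's theorem \cite{Kir}, it extends to a map $W:\R^d\to\R^d$ with the same Lipschitz constant. Every point is within distance $s$ of the subset, so $|\nabla g-W|\le Ks^{\alpha-1}$. As $g$ takes finitely many values, this choice is measurable.

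The field $V=\chi_jB^2W$ is bounded by $K$, is $KL$-Lipschitz, and vanishes outside $\Omega_j$. By Lemma \ref{lem:div}, $\|\delta V\|_4\le KL\sqrt d$. By \eqref{eq:ibp},
\[
\tau_j=\int\chi_j|B\nabla g|^2d\mu+\int_{\Omega_j}\Big[2r\,\delta V+\chi_j\ip{B(2W'+\nabla r)}{B\nabla r}\Big]d\mu .
\]
Let $\widehat\tau_j$ be the first integral plus the mean of $n_j$ fresh copies of $m_jZ$, where
\[
Z=2r\,\delta V+\chi_j\ip{B\xi}{2W'+\nabla r}\ip{B\xi}{\nabla r}
\]
and all functions are evaluated at $Y$. This estimator is unbiased given $g$. Since $\E[\ip{\xi}{y}^2\ip{\xi}{y'}^2]\le3|y|^2|y'|^2$, its conditional variance is at most
\begin{equation}\label{eq:cvar}
\frac{m_j}{n_j}\Big(8\,\|r\|_4^2\,\|\delta V\|_4^2+6\,\|2W'+\nabla r\|_4^2\,\|\nabla r\|_4^2\Big).
\end{equation}
By \eqref{eq:res}, the expectation of the bracket is at most
\[
K\Big(\frac{s^{2\alpha}}d\,L^2d+s^{4\alpha-4}\Big)\le Ks^{2\gamma}.
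\]
This proves \eqref{eq:piece}.

\medskip
\emph{Step 4: proof of (i).} The sum $\widehat\tau=\sum_j\widehat\tau_j$ is unbiased. Since $\gamma\le\alpha$,
\begin{equation}\label{eq:sum}
\Var\widehat\tau\le K\rho^{2\gamma}n^{-1-2\gamma/d}\sum_{j\ge0}2^{-j(2\alpha+1-2\gamma)}(j+1)^{2+4\gamma}\le K\rho^{2\gamma}n^{-1-2\gamma/d}.
\end{equation}
The number of runs is at most $1+3(2n+J+1)\le13n$.

Now replace each directional derivative of $f$ or $r$ by the difference $\Delta_h$. By \eqref{eq:fd}, each sampled term of piece $j$ changes by at most $Km_jh^{\bar\alpha-1}|\xi|^{\bar\alpha+1}$. So the change in $\widehat\tau$ tends to zero in mean square as $h\to0$, uniformly in $f$. For small $h$ the MSE obeys \eqref{eq:sum} with a larger $K$, and the bias is as small as we wish.

For $N\ge13$, take $n=\lfloor N/13\rfloor$. This gives the second term of the minimum in (i), and Proposition \ref{prop:plain} gives the first. For $N<13$, the estimator $0$ suffices, because its MSE is at most $M_1^4\le1$.

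\medskip
\emph{Step 5: proof of (ii).} We repeat the construction for the matrices $C_j=\int\chi_jB\nabla f\,\nabla f^TB\,d\mu$, and now charge $d+1$ runs for a full gradient. If $s_j>s_0$, we average $n_j$ copies of $m_j(\chi_jB\nabla f\,\nabla f^TB)(Y)$.

If $s_j\le s_0$, put $A=\chi_jBW$, a vector field that is bounded by $K$ and $KL$-Lipschitz. With $e_l$ the coordinate vectors, define the matrix field $\mathcal D_{il}=\delta(A_iBe_l)$. Writing $\operatorname{Sym}$ for the symmetric part, \eqref{eq:ibp} gives
\[
C_j=\int\chi_jB\nabla g\,\nabla g^TB\,d\mu+\operatorname{Sym}\int_{\Omega_j}2r\,\mathcal D\,d\mu+\operatorname{Sym}\int_{\Omega_j}\chi_jB(2W'+\nabla r)\nabla r^TB\,d\mu .
\]
We have $\mathcal D=Ab^T-(DA)B$, where $DA$ is the Jacobian of $A$ and $b_l=\delta(Be_l)$. Lemma \ref{lem:div} gives $\|b\|_4^2\le\sum_l\|b_l\|_4^2\le36d^2$, and $\|DA\|_F\le KL\sqrt d$. Hence $\|\mathcal D\|_4\le KLd$.

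Estimate the second integral from $dn_j$ copies of $Y$, at one run each, and the third from $n_j$ copies. By \eqref{eq:res}, the mean squared Frobenius error is at most
\[
Km_j\Big(\frac{1}{dn_j}\,\frac{s^{2\alpha}}d\,L^2d^2+\frac{s^{4\alpha-4}}{n_j}\Big)\le K\frac{m_j}{n_j}s_j^{2\gamma}.
\]
The last bound also holds when $s_j>s_0$. Summing over $j$, we get an unbiased estimator $\widetilde C$ that uses at most $Kdn$ runs and whose mean squared Frobenius error obeys the bound in \eqref{eq:sum}.

Give half of the budget to $\widetilde C$, so that $n\ge N/(Kd)$. Since $(Kd)^{2\gamma/d}$ is bounded uniformly in $d$,
\[
\E\|\widetilde C-C'\|_F^2\le Kd\rho^{2\gamma}N^{-1-2\gamma/d}.
\]
Give the other half to the estimator $\widehat\tau$ of \eqref{eq:sum}, and set $\widehat{C'}=\widetilde C+d^{-1}(\widehat\tau-\Tr\widetilde C)I$. Then $\Tr\widehat{C'}=\widehat\tau$ and $\|\widehat{C'}-C'\|_F^2\le\|\widetilde C-C'\|_F^2+d^{-1}(\widehat\tau-\tau(f))^2$. Finally, restore finite differences as in Step 4, with $h$ small enough to make the bias at most $\varepsilon$. \qed

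\section{Proof of Lemma \ref{lem:bumps}}\label{app:bumps}

All constants in this proof are absolute. Let $\mathcal Z$ be a homogeneous Poisson process on $\R^d$ with $d$ points on average in a ball of radius $\sqrt d$. Its points will be the centres of the bumps. The derivatives of a signed sum of bumps at $y$ will be controlled by
\[
\Xi(y):=\sup_{|u|=1}\ \sum_{z\in\mathcal Z:\,|y-z|^2\le d}\big(1+\ip{u}{y-z}^2\big).
\]

\emph{Step 1: a bound on $\Xi$ that is uniform over a unit ball.} We use the variational (PAC-Bayesian) method, as in \cite{AC,Zhi}. For $a,b\in\R^d$ with $b\ne0$, let
\[
S(a,b)=\frac18\sum_{z\in\mathcal Z:\,|a-z|^2\le d+4}\big(1+\ip{b/|b|}{a-z}^2\big).
\]
If $Y$ is uniform on $\Ball(0,\sqrt{d+4})$, then
\[
\E Y_1^{2m}=\frac{(2m-1)!!\,(d+4)^m}{(d+2)(d+4)\cdots(d+2m)}\le(2m-1)!!\,2^m .
\]
Comparison with $\mathcal N(0,2)$ gives $\E e^{Y_1^2/8}\le\sqrt2$. By the exponential formula for Poisson processes,
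\[
\log\E e^{S(a,b)}\le d\,(1+4/d)^{d/2}\big(e^{1/8}\sqrt2-1\big)\le5d .
\]
Let $P_{y,u}=\mathcal N(y,I/d)\otimes\mathcal N(u,I/d)$ and $T(x)=\int e^S\,dP_{x,0}$. Then $\E T(x)\le e^{5d}$. If $|y-x|\le1$ and $|u|=1$, the Kullback--Leibler divergence of $P_{y,u}$ from $P_{x,0}$ equals $\frac d2(|y-x|^2+1)\le d$. The Donsker--Varadhan inequality therefore gives, for every realization of $\mathcal Z$,
\begin{equation}\label{eq:dv}
\int S\,dP_{y,u}\le d+\log T(x).
\end{equation}

To bound the left-hand side from below, fix $z\in\mathcal Z$ such that $w=y-z$ has $|w|^2\le d$. Write $a=y+\xi/\sqrt d$ and $b=u+\xi'/\sqrt d$ with independent standard Gaussian vectors $\xi,\xi'$, and put $w'=a-z$. By symmetry and Markov's inequality, the event $\{|\xi|^2\le4d,\ \ip{w}{\xi}\le0\}$ has probability at least $3/8$. On it, $|w'|^2\le d+4$ and $|\ip uw|\le|\ip u{w'}|+2$. Given $\xi$, the event $\{|\xi'|^2\le4d,\ \ip{\xi'}{w'}\ip u{w'}\ge0\}$ also has probability at least $3/8$. On it, $|b|\le3$ and $|\ip b{w'}|\ge|\ip u{w'}|$. When both events occur,
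\[
1+\ip uw^2\le9+2\ip u{w'}^2\le18\big(1+\ip{b/|b|}{w'}^2\big).
\]
So $z$ contributes at least $(1+\ip uw^2)/1024$ to the left-hand side of \eqref{eq:dv}. Summing over $z$ gives
\begin{equation}\label{eq:Xi}
\sup_{|y-x|\le1}\Xi(y)\le1024\,(d+\log T(x)).
\end{equation}

\emph{Step 2: good points.} Let $Q(x)$ be the number of $z\in\mathcal Z$ with $d-\frac12\le|x-z|^2\le d-\frac14$. It is a Poisson variable with mean
\[
\lambda=\frac d2\int_{1/4}^{1/2}(1-t/d)^{d/2-1}dt\ge\frac d{16},
\]
because $(1-t/d)^{d/2-1}\ge(1-t/d)^d\ge1-t\ge\frac12$. By the Paley--Zygmund inequality,
\[
\mathbb P\big(Q(x)\ge d/32\big)\ge\frac{\lambda}{4(1+\lambda)}\ge\frac1{68}.
\]
Call $x$ good if $Q(x)\ge d/32$ and $T(x)\le136\,e^{5d}$. By Markov's inequality, each $x$ is good with probability at least $1/136$. By Fubini's theorem, there is a locally finite realization of $\mathcal Z$ whose set $\Gamma$ of good points satisfies $\nu(\Gamma)\ge1/136$. We fix this realization. By \eqref{eq:Xi},
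\begin{equation}\label{eq:Xi2}
\Xi(y)\le Kd\qquad\text{whenever }\dist(y,\Gamma)<1 .
\end{equation}

\emph{Step 3: a cutoff.} We use the regularization of Lasry and Lions \cite{LL}. If $F$ is bounded and $1$-Lipschitz on a Hilbert space and $\epsilon>0$, then
\[
F_\epsilon(x)=\sup_z\inf_y\Big\{F(y)+\frac{|y-z|^2}{2\epsilon}-\frac{|z-x|^2}\epsilon\Big\}
\]
is $1$-Lipschitz, satisfies $|F_\epsilon-F|\le\epsilon$, and has a $(2/\epsilon)$-Lipschitz gradient. Take $F=\min\{1,\dist(\cdot,\Gamma)\}$ and $\chi=\zeta(20F_{1/8})$. Then $0\le\chi\le1$ and $\chi\in\HH_2(K)$. Moreover, $\chi=1$ where $\dist(\cdot,\Gamma)\le1/8$, and $\chi=0$ where $\dist(\cdot,\Gamma)\ge5/8$.

\medskip
\emph{Step 4: the bumps.} Fix a smooth function $\beta:\R\to[0,1]$ that vanishes on $[0,\infty)$, is constant on $(-\infty,-1]$, and satisfies $|\beta'|\ge1$ on $[-\frac12,-\frac14]$. For $z\in\mathcal Z$, put
\[
g_z(y)=d^{-1}\beta(|y-z|^2-d).
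\]
This function is supported in $\Ball(z,\sqrt d)$. For a unit vector $u$,
\[
\partial_ug_z=\frac2d\,\beta'\,\ip u{y-z},\qquad\partial_u^2g_z=\frac4d\,\beta''\,\ip u{y-z}^2+\frac2d\,\beta' .
\]
Let $g=\sum_z\theta_zg_z$ with all $|\theta_z|\le1$. It follows that $|g|$, $|\nabla g|$ and $\|\nabla^2g\|$ are all at most $K\,\Xi/d$. By \eqref{eq:Xi2} they are at most $K$ on a neighbourhood of the support of $\chi$. The product rule then shows that $\chi g\in\HH_2(K_3)$ for an absolute constant $K_3\ge1$.

The functions $\phi_z=\chi g_z/K_3$ thus satisfy (i) and (ii). At a point $x\in\Gamma$, the cutoff equals $1$ nearby, and at least $d/32$ centres satisfy $|\nabla g_z(x)|^2\ge2/d$. Hence $\sum_z\int|\nabla\phi_z|^2d\nu\ge(16\cdot136\,K_3^2)^{-1}$. A finite subfamily retains half of this lower bound, which proves (iii). \qed

\section{Proof of Lemma \ref{lem:quad}}\label{app:quad}

Give $\theta$ the prior density $\pi\propto\prod_i(1-\theta_i^2)_+^4$, and write $\pi=e^{-\Psi}$ on the open cube. The Hessian of $\Psi$ is diagonal and positive. One-dimensional integration gives $\E(\partial_i\Psi)^2=\E\,\partial_i^2\Psi=12$, so that
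\begin{equation}\label{eq:fisher}
\E|\nabla\Psi|^2=\E\Tr\nabla^2\Psi=36N .
\end{equation}

It suffices to bound the Bayes risk of a deterministic algorithm. We may assume that it uses exactly $N$ orthonormal measurement vectors: orthogonalize each vector against the earlier ones, and replace a redundant vector by a new one. Each vector is a function of the earlier answers. By induction and Fubini's theorem, the posterior given the answers $y$ is the normalized restriction of $\pi$ to the affine subspace consistent with $y$. This subspace has dimension $2N$. Let $P$ be the orthogonal projection onto its direction space, let $\E_y$ denote the posterior expectation, and put
\[
v=\theta-\E_y\theta,\qquad S=\ip v{\nabla\Psi}-2N .
\]
Then $Pv=v$ and $|v_i|\le2$. The functions $\pi$ and $S\pi$, extended by zero outside the cube, are $C^1$ in $\theta$. Integration by parts on the affine subspace therefore has no boundary terms, and it gives
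\begin{equation}\label{eq:stein}
\E_y\big[v\,(P\nabla\Psi)^T\big]=P,\qquad\E_y[FS]=\E_y\ip v{\nabla F},
\end{equation}
where $F$ is any polynomial or $F=S$.

Since $P$ has rank $2N$, $\Tr(H^{1/2}P)$ is at least the sum of the $2N$ smallest eigenvalues of $H^{1/2}$. This sum is at least $N\sqrt\lambda$. By the first identity in \eqref{eq:stein}, the Cauchy--Schwarz inequality and \eqref{eq:fisher},
\[
N\sqrt\lambda\le\E\ip{H^{1/2}v}{P\nabla\Psi}\le\big(36N\,\E[v^THv]\big)^{1/2}.
\]
Thus $\E[v^THv]\ge N\lambda/36$.

We now use the second identity three times. With $F=1$ it gives $\E_yS=0$. With $F=S$ it gives
\[
\E S^2=2N+\E[v^T\nabla^2\Psi\,v]\le2N+4\cdot36N=146N .
\]
With $F=\theta^TH\theta-\widehat Q(y)$, where $\widehat Q$ is the estimator, it gives
\[
\E[FS]=2\,\E[v^TH\theta]=2\,\E[v^THv]\ge N\lambda/18 .
\]
By the Cauchy--Schwarz inequality, $\E F^2\ge(N\lambda/18)^2/(146N)\ge N\lambda^2/50000$. \qed

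\section{Proof of Theorem \ref{thm:low}}\label{app:low}

(i) Put $c_1=c_*^2/1440$ and
\[
\ell=\min\big\{(M_1/M)^{1/(\alpha-1)},\ c_1N^{-1/d}\big\}.
\]
Apply Lemma \ref{lem:bumps} to the law $\nu$ of $X/\ell$. Since the density of $X$ is at most $1$, every ball of radius $\sqrt d$ has $\nu$-measure at most
\[
(\sqrt{2\pi e}\,\ell)^d\le\frac{5c_1}N=\frac{c_*^2}{288N}=:\epsilon .
\]
Let $H_{ab}=\int\ip{\nabla\phi_a}{\nabla\phi_b}\,d\nu$. For each $a$, properties (i) and (ii) of the lemma give
\[
\sum_b|H_{ab}|=\int\Big\langle\nabla\phi_a,\sum_b\operatorname{sign}(H_{ab})\nabla\phi_b\Big\rangle d\nu\le\int|\nabla\phi_a|\,d\nu\le\epsilon .
\]
Hence $\|H\|\le\epsilon$ and $H_{aa}\le\epsilon$. Averaging property (ii) over random signs gives $\Tr H\le1$, so $\|H\|_F^2\le\epsilon$. By property (iii), $\Tr H\ge c_*$.

Let $t=c_*/(6N)$, which is at least $\epsilon$. By adding indices one at a time, we form $3N$ disjoint sets $I_1,\dots,I_{3N}$ such that $\Lambda_i:=\sum_{a\in I_i}H_{aa}\in[t,2t]$. For independent uniform signs $\sigma_a$, put $\Phi_i=\sum_{a\in I_i}\sigma_a\phi_a$. Let $\widetilde H$ be the Gram matrix of the fields $\nabla\Phi_i$ in $L_2(\nu)$. Then
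\[
\E\|\widetilde H-\operatorname{diag}(\Lambda_i)\|_F^2\le2\|H\|_F^2\le2\epsilon .
\]
Fix signs for which this squared norm is at most $2\epsilon$. By the Hoffman--Wielandt inequality, at most $8\epsilon/t^2=N$ eigenvalues of $\widetilde H$ are smaller than $t/2$.

For $\theta\in[-1,1]^{3N}$, define
\[
f_\theta(x)=\tfrac12M\ell^\alpha F_\theta(x/\ell),\qquad F_\theta=\sum_i\theta_i\Phi_i\in\HH_2(1).
\]
We have $|\nabla F_\theta(x)-\nabla F_\theta(y)|\le\min\{2,|x-y|\}\le2|x-y|^{\alpha-1}$ and $M\ell^{\alpha-1}\le M_1$. Hence $f_\theta\in\HH_\alpha(M_1,M)$. By (A3), $\tau(f_\theta)=\theta^TH^*\theta$ with $H^*\succeq\frac14\kappa^2M^2\ell^{2\alpha-2}\widetilde H$. Every linear functional of $f_\theta$ is a linear measurement of $\theta$. Lemma \ref{lem:quad}, with $\lambda=\kappa^2M^2\ell^{2\alpha-2}t/8$, gives
\[
\Risk_N\ge c\,\kappa^4(M\ell^{\alpha-1})^4/N
\]
with an absolute constant $c$. The result follows because $M\ell^{\alpha-1}\ge c_1\min\{M_1,MN^{-(\alpha-1)/d}\}$ and $2\gamma=4(\alpha-1)$.

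\medskip
(ii) Here constants may depend on $\alpha$, $d$, $\mu$ and $G$. Since $\HH_\alpha(M_1)\subset\HH_\alpha(M_1,M)$, we may take $M_1=M=1$. Choose $c_2>0$ such that $f_0(x)=c_2|x|^2\zeta(|x|^2)$ belongs to $\HH_\alpha(1/2)$, and put $V=B^2\nabla f_0$. Almost everywhere near the origin, $\delta V=-2c_2\Tr B^2+O(|x|)$. By (A2)--(A3), there is a cube on which $\delta V\le-c$ almost everywhere and $p\ge c$.

Place $2N$ disjoint balls $\Ball(z_a,\ell)$ in this cube, with $\ell=cN^{-1/d}\le1$. Let $\phi_a(x)=c\,\ell^\alpha\zeta(9|x-z_a|^2/\ell^2)$. If $c$ is small, then $f_\theta=f_0+\sum_a\theta_a\phi_a\in\HH_\alpha(1)$ for all signs $\theta_a$. The supports are disjoint, so \eqref{eq:ibp} gives
\[
\tau(f_\theta)=\tau(f_0)+\sum_a\tau(\phi_a)+2\sum_a\theta_a\int\phi_a\,\delta V\,d\mu .
\]
Each of the last integrals is at least $c\,\ell^{\alpha+d}$ in absolute value. Take independent uniform signs. A run reveals at most one of them, so at least $N$ signs remain independent and uniform given the answers. The posterior variance of $\tau(f_\theta)$ is therefore at least $cN\ell^{2\alpha+2d}\ge c'N^{-1-2\alpha/d}$. Since $\gamma=\alpha$ here, this is the claim. \qed

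\section{Proof of Theorem \ref{thm:rough}}\label{app:rough}

Let $M=1$. The bound $K/N$ follows from Proposition \ref{prop:plain}, or from the estimator $0$ if $N=1$. For the other bound, follow Steps 1--4 of Appendix \ref{app:up}. In Step 3, use Proposition \ref{prop:sur}(i), and take $W=0$ and $W'=\nabla g$. The term containing $\delta V$ is then absent, so (A2) is not used. The expression \eqref{eq:cvar} is at most $Km_jn_j^{-1}(s_j\sqrt d)^{2\alpha-2}$, and the same bound holds in Step 2. Summing as in \eqref{eq:sum} gives $KN^{-1}(\rho\sqrt d\,N^{-1/d})^{2\alpha-2}$.

For the converse, put $R=\rho\sqrt d$ and $\epsilon=\frac R2(2N)^{-1/d}$. By comparing volumes, a maximal $\epsilon$-separated subset of $\Ball(0,R/2)$ contains at least $2N$ points $z_1,\dots,z_{2N}$. Let $\ell=\min\{1,\epsilon/3\}$, and let $\mu$ be uniform on the union of the balls $\Ball(z_a,\ell/2)$. This law is supported in $\Ball(0,R)$, so it satisfies (A1).

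The function $\phi(y)=y_1\zeta(9|y|^2)$ is supported in the unit ball and equals $y_1$ near $\Ball(0,1/2)$. The operator norms of its derivatives are bounded independently of $d$. For a small $c$ and all signs $\theta_a$, we therefore have
\[
f_\theta(x)=\frac{x_1}2+c\,\ell^\alpha\sum_a\theta_a\,\phi\Big(\frac{x-z_a}\ell\Big)\in\HH_\alpha(1),
\]
and, with $G=I$,
\[
\tau(f_\theta)=\frac14+c^2\ell^{2\alpha-2}+\frac{c\,\ell^{\alpha-1}}{2N}\sum_a\theta_a .
\]
As before, at least $N$ independent uniform signs remain unseen, so $\Risk_N\ge c^2\ell^{2\alpha-2}/(4N)$. Finally, $\ell\ge\frac1{12}\min\{1,RN^{-1/d}\}$. \qed

\end{document}
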